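# Recovering Almost All of an Arbitrary Union of Low-Dimensional Subspaces From Incomplete and Corrupted Tensor Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for tensor low-rank representation require the whole data tensor to be incoherent and of low rank, with a suitable dictionary given. We show that low dimension within each cluster already permits almost complete recovery in polynomial time. Consider polynomially many samples, each with $n$ bounded entries of at most $n^c$ bits. Entries are observed independently at rate $\rho\ge n^{-1/2+\theta}$ and corrupted independently at a fixed rate $\gamma<1/2$, by values chosen in advance. Here $\theta>0$ is fixed and $c>0$ is a small constant. With high probability, in every subspace of dimension at most $n^c$, our algorithm recovers all but $n^\theta/\rho$ samples exactly outside $n^{1-c}$ entries each. No incoherence, separation, independence or distributional condition is imposed on the data, which may have full rank. We also recover every entry and every label under further conditions: large clusters in general position, nonzero errors, and a robust independence of small families of subspaces.**

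***Index Terms*—High-rank completion, recoverability guarantee, sparse corruption, tensor subspace clustering, worst-case analysis.**

## I. Introduction

Collections of images and videos often consist of many groups, each of which varies in only a few directions. When entries are missing or grossly wrong, recovery and clustering depend on each other. A sample is repaired using its group, and the group is identified using repaired samples.

Yang et al. [1], building on [2] and [3], treat both tasks through the transformed tensor low-rank representation (TTLRR) model

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_{\rm TTNN}+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad P_\Omega(\mathcal X)=P_\Omega(\mathcal A\diamond_\Phi\mathcal Z+\mathcal E).$$

Their recovery theorem assumes that the entire clean tensor is incoherent, has low tubal rank, and lies in the span of the given dictionary $\mathcal A$. Their clustering theorem assumes clean data and independent subspaces. As groups are added, the total rank becomes full and both theorems cease to apply, although each group remains simple.

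This leaves a basic question open: *is low dimension within each group enough, by itself, for efficient recovery?* We answer it positively, apart from a small exceptional set, when the dimension and the bit length are at most a small power of the sample length. Our contributions are the following.

1) *Recoverability for Arbitrary Subspaces:* We bound the number of unrecovered samples in every low-dimensional subspace simultaneously (Theorem 1). The subspaces may intersect, nearly coincide, and outnumber the ambient dimension. The remaining samples may be arbitrary.

2) *Exact Clusterability:* For large clusters in general position and nonzero errors, we recover all entries and labels (Theorem 2). Independence is required only of small families of subspaces, in a form that tolerates deleting some coordinates.

3) *Joint Recovery and Clustering Algorithm:* The dictionaries are learned from the corrupted data. At each step, either a cluster's error is halved, or a sizable part of the cluster is confined to a much smaller set of samples.

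Section II fixes notation and Section III reviews earlier work. Section IV states the guarantees, Section V gives the algorithms, and Section VI concludes. All proofs are in the Supplementary Material at the end.

## II. Notations and Preliminaries

The clean tensor is $\mathcal L\in[-1,1]^{n_1\times n_2\times n_3}$. Put $n=n_1n_3\ge2$ and $N=n_2\ge2$. Its lateral slices, regarded as vectors, are the *samples* $x_1,\dots,x_N\in\mathbb R^n$. Their coordinates are called *rows*.

For a unitary transform $\Phi$, the product $\mathcal D\diamond_\Phi\mathcal C$ multiplies corresponding frontal slices after $\Phi$ is applied to every tube. A *tensor subspace* $\{\mathcal D\diamond_\Phi\mathcal C\}$ of lateral slices is therefore a linear space of dimension

$$\sum_k\operatorname{rank}\bar{\mathcal D}_\Phi^{(k)}\le n_3\operatorname{rank}_t(\mathcal D).\tag{1}$$

We use tensor subspaces only through this dimension. Thus $\Phi$ may be unknown and may differ between clusters.

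On $\mathbb R^n$ we use the normalized quantities

$$\langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad\|u\|=\langle u,u\rangle^{1/2},\qquad\|u\|_1=\frac1n\sum_i|u_i|.$$

The unnormalized norms are $|u|_1,|u|_2,|u|_\infty$. The vector $u_I$ equals $u$ on $I$ and is zero elsewhere. The entrywise product is $u\circ v$, and $\operatorname{clip}$ truncates entries to $[-1,1]$. The letter $C$ denotes sufficiently large absolute constants.

## III. Related Works

### A. Recovery Under a Global Rank Bound

Robust principal component analysis [4], its dictionary version [3], and their tensor counterparts [1], [2], [5] assume incoherence and low total rank. Kelner et al. [6] remove incoherence and complete 99% of the rows and columns of any low-rank matrix. Their theorem is the closest precedent for the form of ours. It does not treat gross corruptions, and its sampling rate grows with the total rank.

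### B. Unions of Subspaces

Eriksson et al. [7] complete high-rank matrices under incoherence and distributional assumptions. They use fewer entries per sample than we do, at the price of very many samples. Other work gives identifiability for generic data [8], clustering under geometric separation [9], and methods based on polynomial lifts [10] or Grassmannian optimization [11].

For complete data, Hardt and Moitra [12] find an $r$-dimensional subspace containing more than an $r/n$ fraction of the points, under a general-position condition. They also give evidence of hardness below that fraction. Smaller fractions have been handled under smoothing [13] or distributional assumptions [14]. We avoid this obstacle by using dictionaries larger than $r$. We know of no earlier polynomial-time recovery guarantee for arbitrary unions of polynomially many subspaces of polynomially growing dimension.

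### C. Techniques Used Here

Several ingredients have precedents.

- Algorithm 1 combines self-representation [15] with boosting steps like those of multicalibration [16]. Its analysis resembles the near-orthogonality argument of [17].
- Repeated restriction to neighborhoods is inspired by the densest-subgraph algorithm of [18].
- Leverage trimming follows [19], and the use of an unknown set of inaccurate rows follows [6].
- Lemmas 3 and 4 use Forster-type rescaling [20]. Lemma 4 adapts the regression method of [21].
- The final selection is a Scheffé-type tournament [22].

## IV. Proposed Framework for Incomplete Data With Sparse Noise

### A. Model Formulation

The tensor $\mathcal L$ and an arbitrary tensor $\mathcal E$ of possible errors are fixed first. Each entry is then observed independently with probability $\rho$. An observed entry independently receives its error with probability $\gamma<1/2$. Write $\beta=1-2\gamma$. The algorithm knows $\rho$ and $\gamma$, but not the corrupted positions.

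Choose a dimension bound $r$, a precision level $T$, and a tradeoff parameter $t\le\ln(nN)$, all positive integers. Choose also $0<\delta<1$. A sample is *recovered* if its estimate has error at most $3\cdot2^{-T}$ in all but $\delta n$ entries. If the entries of $\mathcal L$ lie in $2^{-b}\mathbb Z$ and $T=b+3$, rounding makes those entries exact.

For a sufficiently large absolute constant $C_0$, put

$$Q=\frac{C_0\,r\,T\,N^{1/t}\ln(nN)}{\delta\beta},\qquad m_0=\frac{(32rT)^t\,Q^{207}}{\rho}.\tag{2}$$

### B. Theoretical Analysis

**Theorem 1 (Main Result):** *Suppose that $\rho^2n\ge Q^{605}$. Algorithm 2 uses $(TnN)^{O(t)}$ arithmetic operations and eigendecompositions. With probability at least $1-(nN)^{-10}$, every subspace of $\mathbb R^n$ of dimension at most $r$ contains fewer than $m_0$ samples that are not recovered.*

**Corollary 1:** *Fix $a\ge1$, $0<\theta<1/2$ and $\gamma<1/2$. There is $c>0$ for which the following holds for large $n$. Let $N\le n^a$ and $\rho\ge n^{-1/2+\theta}$, and let the entries of $\mathcal L$ lie in $2^{-b}\mathbb Z$ with $b\le n^c$. With high probability, in every subspace of dimension at most $n^c$, a polynomial-time algorithm recovers all but $n^\theta/\rho$ samples exactly outside $n^{1-c}$ entries each.*

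The corollary follows by taking $t=\lceil1210a/\theta\rceil$, $T=b+3$, $\delta=n^{-c}$, and then $c$ small enough. If the samples lie in $K$ such subspaces and $N/K\gg n^\theta/\rho$, a $1-o(1)$ fraction of the tensor is recovered exactly. This includes $K\gg n$.

Both kinds of exception are unavoidable when $\rho$ is small. If each of $r$ arbitrary vectors is repeated $\lfloor1/(4\rho)\rfloor$ times, most of their coordinates are never observed. If a subspace contains a coordinate vector, a missing entry in that coordinate is undetermined. The next theorem gives conditions that remove all exceptions.

**Theorem 2 (Complete Recovery and Exact Clustering):** *Let $k_0=\lfloor16r^2N^{1/t}\rfloor$ and $0<\mu<1$. Assume the following.*

1. *The entries of $\mathcal L$ lie in $2^{-b}\mathbb Z$, and those of $\mathcal E$ are nonzero rationals.*
2. *The samples are partitioned into clusters. Cluster $c$ spans a space $U_c$ of dimension $1\le r_c\le r$, and any $r_c$ of its samples are linearly independent.*
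3. *If vectors are taken from at most $k_0+1$ different clusters' spaces, one from each and not all zero, their sum has at least $\mu n$ nonzero entries.*

*Define $Q$ by (2) with $T=b+3$ and $\delta=\mu$. Suppose that $\rho^2n\ge Q^C$ and that every cluster has at least $(32rT)^tQ^C/\rho$ samples. Then an algorithm, polynomial-time for fixed $t$, returns $\mathcal L$ and the partition exactly with probability at least $1-(nN)^{-5}$.*

Condition 3 involves no angles or singular values and is unchanged by rescaling coordinates. It concerns only $k_0+1$ subspaces at a time, so the whole union may have full rank.

*Remark:* The exponents are large, and the results establish polynomial-time solvability rather than practical efficiency. They need more than $\sqrt n$ observed entries per sample. They also need the dimension (1) to be a small power of $n$, which excludes long tubes with all transformed slices active. Thus they do not replace the guarantees for incoherent tensors of nearly linear tubal rank.

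## V. Optimization Technique

### A. Coarse Recovery by Self-Representation

The first algorithm fits each sample using the loss gradients of earlier samples as atoms. Its inputs are observations of vectors $v_j\in\mathbb R^n$, $j\in J\subseteq[N]$, and parameters $0<p,\eta\le1$ and $k\ge1$. Put

$$\kappa=\frac{p^2\eta^2}{2k},\qquad s=\frac{\eta^3}{4k},\qquad R=\frac{32k^2}{p\eta^5}.$$

**Algorithm 1.** Process $j\in J$ in increasing order.

1. Let $\Omega_j$ be the observed positions and $o$ the clipped observations. Define $g(z)=\operatorname{clip}((o-z)/\eta)$ on $\Omega_j$, and $g(z)=0$ elsewhere. Start from $z=0$.
2. While some $w\in\{\pm g_a,\ \pm z\circ z_a\circ g_a:a\in J,\ a<j\}$ satisfies $\langle g(z),w\rangle>\kappa$, replace $z$ by $\operatorname{clip}(z+sw)$. Make at most $R$ moves.
3. Set $z_j=z$ and $g_j=g(z)$.

**Proposition 1:** *Fix arbitrary vectors $v_j$, and in each fix at most $\eta n$ unavailable positions. Observe the other entries as in Section IV-A, at rate $p$. Suppose that $p^2n\ge Ck^2\eta^{-7}\ln(nN)$. With probability at least $1-3N^2e^{-p^2n/3}$, for every $I\subseteq[n]$ and every subspace $V$ of dimension at most $k$, at most $50k/(p\eta^2)$ indices satisfy*

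$$(v_j)_I\in V\cap[-1,1]^n\quad\text{and}\quad\|(z_j-v_j)_I\|_1>6\eta/\beta.\tag{3}$$

For fixed accuracy and fixed $\gamma$, this already handles arbitrary unions. It needs $\rho^2n\gtrsim r^2\ln(nN)$ and leaves $O(r/\rho)$ exceptional samples per subspace.

### B. Recovery to High Precision

Proposition 1 cannot simply be iterated, because the residuals of a cluster need not have low rank. We therefore keep the estimates in a shared dictionary, and split the samples when that dictionary stops helping. Set

$$k=Q^{13},\qquad\eta=Q^{-64},\qquad p=\rho Q^{-65}.$$

Assign each observed entry independently to batch $d$ with probability $p(1-p)^{d-1}/\rho$, for $1\le d\le T+t+4$, and otherwise discard it. A position is *available* for a batch if it belongs to no earlier batch. Given the earlier batches, each available position is sampled independently at rate $p$, with an independent corruption indicator.

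A *node* consists of samples $J$, rows $I$, a list $A$ of integer atoms, estimates $\hat x_j$, and a scale $\tau$. Write $A_I$ for the span of the atoms restricted to $I$. We maintain $(\hat x_j)_I\in A_I$.

**Algorithm 2.** The root has $J=[N]$, $I=[n]$, no atoms, zero estimates and $\tau=1$. A node with $\tau=2^{-T}$ is *terminal*. Expand any other node, at depth $d$, as follows.

1. Apply Algorithm 1 to $v_j=(x_j-\hat x_j)/\tau$, $j\in J$, using batch $d+1$.
2. Take the eigenvectors $f$ with eigenvalue above $Q^{-12}$ in an orthonormal eigenbasis of $w\mapsto|J|^{-1}\sum_{j\in J}\langle z_j,w\rangle z_j$. Append the vectors $nf$, rounded to integers, to $A$. Call the result $A'$.
3. Start with $I_1=I$, and let $P$ be the orthogonal projector onto $A'_{I_1}$. While some row has $nP_{ii}>Q^{28}$, delete it from $I_1$ and recompute $P$.
4. Put $y_j=(z_j)_{I_1}-Pz_j$ and
$$J'=\{j\in J:\|y_j\|\le Q^{-2}\},\qquad I'=\Big\{i\in I_1:\sum_{j\in J'}y_{ij}^2\le Q^{-3}|J|\Big\}.$$
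5. Create the *refinement child* $(J',I',A',(\hat x_j+\tau Pz_j),\tau/2)$.
6. Create the *split children*. Each keeps the parent's $I$, $A$, estimates and scale, and replaces $J$ by one of
$$\{j\in J:|\langle y_j,y_a\rangle|\ge Q^{-5}\},\quad a\in J,\tag{4}$$
$$\{j\in J':|y_{ij}|\ge Q^{-1}\},\quad i\in I'.\tag{5}$$

Children with no samples are omitted.

The *candidates* for sample $j$ are its estimates at terminal nodes, together with zero. Put $\tau=2^{-T}$, and let $o_i$ be the observations of this sample in batch $T+t$. Define

$$\Delta(u,u')=\sum_{\substack{i\text{ in the batch}\\|u_i-u_i'|>2\tau}}\big(\mathbf 1_{|o_i-u_i|\le\tau}-\mathbf 1_{|o_i-u'_i|\le\tau}\big).$$

Return the candidate $u$ that minimizes $\max_{u'}\Delta(u',u)$.

*Complexity Analysis:* Lemma 2 below shows that a split divides the number of samples by at least $Q>N^{1/t}$. A path therefore has fewer than $t$ splits and at most $T$ refinements. There are at most $((T+1)(n+N+1))^t\le e^{Q^2}$ nodes, each processed in polynomial time.

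## VI. Conclusion

Within the stated ranges of dimension, precision and sampling rate, low dimension within large clusters suffices to recover almost all of an incomplete and corrupted tensor efficiently. General position and independence of small families of subspaces then give every entry and label. It remains open whether the exponents can be made small, whether fewer than $\sqrt n$ entries per sample suffice for arbitrary data, and whether the dependence on precision can be removed.

## Supplementary Material

### A. Proof of Proposition 1

By Chernoff's bound, outside an event of probability $2N^2e^{-p^2n/3}$,

$$|\Omega_j|\le2pn,\qquad|\Omega_j\cap\Omega_a|\le2p^2n\quad(a\ne j).\tag{6}$$

*Step 1: The final gradients are nearly orthogonal.* Assume (6). Let $H(0)=0$ and $H'(u)=\operatorname{clip}(u/\eta)$, and put

$$F(z)=\frac1n\sum_{i\in\Omega_j}H(o_i-z_i).$$

Then $F\ge0$ and $F(0)\le2p$. Every direction $w$ is bounded by 1 and supported in some $\Omega_a$. Clipping cannot increase $F$, and $H'$ is $1/\eta$-Lipschitz. Hence each move lowers $F$ by more than

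$$s\kappa-s^2p^2/\eta=2p/R.$$

The loop therefore ends because no direction qualifies. For all $a\ne j$,

$$|\langle g_j,g_a\rangle|\le\kappa,\qquad|\langle g_j\circ z_j,g_a\circ z_a\rangle|\le\kappa.$$

The vectors in each of these two families have squared norm at most $2p$. The Gram matrix of $m$ of them thus has norm at most $2p+m\kappa$. If all $m$ have projections of norm at least $p\eta$ on one space of dimension at most $k$, then $mp^2\eta^2\le k(2p+m\kappa)$. This gives

$$m\le4k/(p\eta^2).\tag{7}$$

*Step 2: Few samples overfit.* This step does not condition on (6). For sample $j$, let $\zeta_i$ be $1$ at clean observations, $-1$ at corrupted ones, and $0$ elsewhere. At available positions, $\mathbb E\zeta_i=p\beta$.

Given the earlier samples, the vectors reachable by at most $R$ moves form a fixed set of size at most $(4N+1)^R\le e^{p\eta^2n/100}$. Call $j$ *unlucky for $I$* if some $z$ in this set satisfies

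$$\sum_{i\in I}(\zeta_i-\mathbb E\zeta_i)\min(|v_{ij}-z_i|,2)<-p\eta n.$$

For fixed $z$ and $I$, Bernstein's inequality bounds the probability by $e^{-p\eta^2n/11}$. So the conditional probability that $j$ is unlucky for $I$ is at most $e^{-p\eta^2n/13}$.

Put $m=\lceil40/(p\eta^2)\rceil$. The probability that some $I$ has $m$ unlucky samples is at most

$$2^n\big(Ne^{-p\eta^2n/13}\big)^m\le2^ne^{-mp\eta^2n/20}\le e^{-n}.$$

*Step 3: An inaccurate sample has a correlated gradient.* Assume (6), and let $j$ satisfy (3) without being unlucky for $I$. Put $e=(v_j-z_j)_I$, so that $|e|_\infty\le2$.

At a clean observation in $I$ we have $g_{ij}e_i\ge|e_i|-\eta/4$. At a corrupted one, $g_{ij}e_i\ge-|e_i|$. Unavailable positions contribute at most $2\eta$ to $\|e\|_1$. Therefore

$$\langle g_j,e\rangle\ge p\beta(\|e\|_1-2\eta)-p\eta-p\eta/2>2p\eta.$$

On the other hand,

$$\langle g_j,e\rangle=\langle g_j,(v_j)_I\rangle-\langle g_j\circ z_j,\mathbf 1_I\rangle.$$

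Hence either $g_j$ has a projection of norm at least $p\eta$ on $V$, or $g_j\circ z_j$ has one on $\operatorname{span}(\mathbf 1_I)$. Applying (7) twice and adding the unlucky samples proves the proposition. ∎

### B. Proof of Theorem 1

**Lemma 1:** *Let $u_j$, $j\in B\neq\emptyset$, lie in a space of dimension at most $r$. Let $\varphi_j$ be linear functionals with $|\varphi_j(u_j)|\ge1$. Then some $a\in B$ satisfies $|\varphi_a(u_j)|\ge1/(2r)$ for at least $|B|/(2r)$ indices $j\in B$.*

*Proof:* Draw an arc $a\to j$ when $a\ne j$ and this inequality holds. If $r+1$ indices span no arc, their matrix $(\varphi_a(u_j))$ is strictly diagonally dominant. It then has rank $r+1$, which is impossible.

By Turán's theorem, the underlying graph has average degree at least $|B|/r-1$. Some out-degree is at least half of this. Counting $a$ itself gives the claim. ∎

**Lemma 2:** *At every expanded node, $|I\setminus I'|\le2n/Q$, and each split child has at most $|J|/Q$ samples.*

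*Proof:* The operator in step 2 has trace at most 1, so it supplies at most $Q^{12}$ atoms. Thus $|A'|\le TQ^{12}\le k-r$. Every atom has entries of size at most $n^2$.

Divide the deletions of step 3 into periods of constant $\dim A'_{I_1}$. In each period, fix atoms whose restrictions form a basis. Their unnormalized Gram determinant is an integer in $[1,n^{5k}]$, and each deletion multiplies it by $1-P_{ii}\le e^{-Q^{28}/n}$. The total number of deletions is therefore at most

$$k\big(1+5knQ^{-28}\ln n\big)\le n/Q.$$

Since $\sum_i\sum_{j\in J'}y_{ij}^2\le n|J|Q^{-4}$, step 4 deletes at most $n/Q$ more rows. The size bound for (5) follows from the definition of $I'$.

For (4), note that $\langle y_j,y_a\rangle=\langle z_j,y_a\rangle$ and $\|y_a\|\le1$. The vector $y_a$ is orthogonal to every atom, so $|\langle f,y_a\rangle|\le1/n$ for each selected eigenvector $f$. Hence

$$\frac1{|J|}\sum_{j\in J}\langle y_j,y_a\rangle^2\le Q^{-12}+n^{-2}\le2Q^{-12}.$$

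Markov's inequality finishes the proof. ∎

*The good event.* We have $p^2n\ge Q^{475}=Qk^2\eta^{-7}$. By Chernoff's bound, with high probability no sample has more than $\eta n$ positions in all batches together. Each node is determined by the batches preceding the one it uses. A union bound shows that, with probability at least $1-(nN)^{-11}$, the bound on positions holds and the conclusion of Proposition 1 holds at every expanded node.

Assume this event. Fix any set of at least $m_0$ samples in a subspace $U$ of dimension at most $r$. The set may depend on all the observations. We show that one of its samples has an accurate candidate.

*The invariant.* We follow a path from the root, maintaining a subset $J^*\subseteq J$ of the chosen samples and a set $I^*\subseteq I$. The algorithm knows neither. After $h$ refinements and $l$ splits, we require

$$|(x_j-\hat x_j)_{I^*}|_\infty\le\tau\quad(j\in J^*),\qquad|I\setminus I^*|\le hQ^{-60}n,\tag{8}$$

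$$m:=|J^*|\ge m_0\Big(1-\frac3{8T}\Big)^h(32rT)^{-l}.\tag{9}$$

These hold at the root with $I^*=[n]$. Consider a nonterminal node where they hold. Since $l<t$, we have $m\ge Q^{207}/(2\rho)$.

The vectors $(v_j)_{I^*}$, $j\in J^*$, are bounded by 1. They lie in the restriction of $U+\operatorname{span}A$ to $I^*$, which has dimension at most $k$. By Proposition 1, deleting at most $50Q^{206}/\rho\le m/(8T)$ samples leaves a set $J^\circ\subseteq J^*$ on which

$$\|(z_j-v_j)_{I^*}\|_1\le Q^{-63}.\tag{10}$$

*The residuals modulo the dictionary.* Put $G=I^*\cap I_1$ and $S=I_1\setminus G$, so that $|S|\le Q^{-59}n$. Step 3 ensures

$$|w|_\infty\le Q^{14}\|w\|\qquad(w\in A'_{I_1}).\tag{11}$$

For $j\in J^\circ$, write

$$(v_j)_G=u_j+(w_j)_G,$$

where $w_j\in A'_{I_1}$, and $u_j$ is supported on $G$ and orthogonal to $A'_G$. Because $(\hat x_j)_G\in A'_G$, the vector $u_j$ is the image of $x_j$ under a linear map independent of $j$. *Thus the $u_j$ span at most $r$ dimensions, however large the dictionary is.*

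Also $Pu_j=0$, $\|u_j\|\le1$ and $\|(w_j)_G\|\le1$. By (11), $\|(w_j)_S\|^2\le Q^{-31}\|w_j\|^2$, so $\|w_j\|^2\le2$.

Put $d_j=(z_j)_{I_1}-u_j-w_j$. It equals $z_j-v_j$ on $G$ and $z_j-w_j$ on $S$. By (10) and (11),

$$\|d_j\|\le\sqrt{2Q^{-63}}+\sqrt{Q^{-59}}+\sqrt{2Q^{-31}}\le Q^{-15},\qquad|Pd_j|_\infty\le Q^{-1}.$$

Since $Pz_j=w_j+Pd_j$, we obtain

$$\|y_j-u_j\|\le Q^{-15},\tag{12}$$

and, for every $i\in G$,

$$|v_{ij}-(Pz_j)_i-u_{ij}|\le Q^{-1},\qquad|y_{ij}-u_{ij}|\le Q^{-1}+|z_{ij}-v_{ij}|.\tag{13}$$

Let $G'$ consist of the rows of $G\cap I'$ with $\sum_{j\in J^\circ}|z_{ij}-v_{ij}|\le Q^{-3}m$. By (10), this condition excludes at most $Q^{-60}n$ rows. Define

$$B_1=\{j\in J^\circ:\|u_j\|>Q^{-2}/2\},\qquad B_2=\{j\in J^\circ\setminus B_1:|(u_j)_{G'}|_\infty>1/4\}.$$

By (12), $J^\circ\setminus B_1\subseteq J'$.

*Case 1: $|B_1|\ge m/(8T)$.* Apply Lemma 1 with $\varphi_a=4Q^4\langle\cdot,u_a\rangle$. Some $a$ has $|\langle u_j,u_a\rangle|\ge Q^{-4}/(8r)$ for at least $m/(16rT)$ samples. By (12), these satisfy

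$$|\langle y_j,y_a\rangle|\ge Q^{-4}/(8r)-2Q^{-15}\ge Q^{-5}.$$

Move to the child (4), keeping these samples and the same $I^*$.

*Case 2: $|B_2|\ge m/(8T)$.* For each $a\in B_2$, choose $i\in G'$ with $|u_{ia}|>1/4$ and put $\varphi_a(u)=4u_i$. Lemma 1 gives one row $i\in G'$ with $|u_{ij}|\ge1/(8r)$ for at least $m/(16rT)$ samples of $B_2$.

At most $Q^{-2}m$ of these have $|z_{ij}-v_{ij}|>Q^{-1}$. By (13), the others have $|y_{ij}|\ge Q^{-1}$. There are at least $m/(32rT)$ of them. Move to the child (5), keeping them and the same $I^*$.

*Case 3: Both sets are smaller than $m/(8T)$.* The set $J^\circ\setminus(B_1\cup B_2)$ has at least $(1-3/(8T))m$ samples. By (13), they satisfy $|v_{ij}-(Pz_j)_i|\le1/2$ on $G'$. Move to the refinement child, keeping these samples and setting $I^*=G'$.

Each case preserves (8) and (9), so the path reaches a terminal node with $J^*\ne\emptyset$. By Lemma 2 and (8), one of the chosen samples has a candidate $u^*$ with error at most $\tau=2^{-T}$ outside $\delta'n$ rows, where $\delta'=3T/Q\le\delta\beta/100$.

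*The selection.* Condition on the batches before $T+t$. By Bernstein's inequality, with probability at least $1-(nN)^{-11}$, every $\Delta(u,u')$ for every sample is within $0.1p\beta\delta n$ of its mean.

Consider an available row where $u^*$ is $\tau$-accurate and $|u_i-u^*_i|>2\tau$. A clean observation contributes $1$ to $\Delta(u^*,u)$, and a corrupted one contributes at least $-1$. The expected contribution is at least $p\beta$. The inaccurate rows of $u^*$ contribute at least $-p\delta'n$ in total expectation. Hence

$$\max_{u'}\Delta(u',u^*)\le0.11p\beta\delta n.$$

If $u$ has error above $3\tau$ in more than $\delta n$ rows, then

$$\Delta(u^*,u)\ge p\beta(\delta-\delta'-\eta)n-p\delta'n-0.1p\beta\delta n\ge0.8p\beta\delta n.$$

Such a candidate is not selected. Therefore every set of at least $m_0$ samples in a subspace of dimension at most $r$ contains a recovered sample, which proves the theorem. ∎

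### C. Proof of Theorem 2

We need a lemma for exact data and a lemma for decoding in a known subspace.

**Lemma 3:** *Given at most $N$ integer vectors $w_j$, one can list subspaces of dimension at most $k_0$, in polynomial time for fixed $t$, with the following property. From any $m$ of the vectors that span at most $r$ dimensions, some listed subspace contains at least $m/(4r)^t$.*

*Proof:* Put $D=8r^2N^{1/t}$. For a current index set $J$, define

$$M=\mathrm{Id}+\sum_{j\in J}\omega_jw_jw_j^\top,\qquad\tilde w_j=\sqrt{\omega_j}\,M^{-1/2}w_j.$$

Start with $\omega_j=1$, and put $q=1+\lceil\log_2\det M\rceil$. While some $j$ has $\omega_j<2^q$ and $|\tilde w_j|_2^2<D/|J|$, double $\omega_j$.

There are at most $q|J|$ doublings, each multiplying $\det M$ by at most $1+D/|J|$. At the end, $\log_2\det M\le q(1+1.5D)$. Call a vector *saturated* if its weight is $2^q$. If the saturated vectors span $D'$ dimensions, integrality gives $\det M\ge2^{qD'}$. Hence $D'\le2D$, and so $D'\le k_0$. List their span.

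For each unsaturated $a$, put

$$\varphi_a(u)=\sqrt{|J|/D}\;\tilde w_a^\top u/|\tilde w_a|_2,$$

so that $\varphi_a(\tilde w_a)\ge1$. Recurse on $\{j\in J:|\varphi_a(\tilde w_j)|\ge1/(2r)\}$. Since $\sum_j\tilde w_j\tilde w_j^\top\preceq\mathrm{Id}$, this set has at most $4r^2|J|/D=|J|/(2N^{1/t})$ elements. The recursion therefore has depth less than $t$.

For a set of rank at most $r$, either half its current members are saturated, or Lemma 1 places a $1/(4r)$ fraction of them in one child. Iterating proves the claim. ∎

**Lemma 4:** *Let $V$ be a known rational subspace of dimension at most $r$, whose nonzero vectors have at least $D\ge r$ nonzero entries. A fixed vector of $V$ is observed at rate $p$, with rational errors at rate $\gamma$. A polynomial-time algorithm returns it with failure probability at most*

$$(12/(p\beta))^r\exp\big(-p\beta^2D/(Cr)\big).$$

*Proof:* Let $B$ be an integer basis matrix. Deleting fewer than $D$ rows preserves its rank, so its rows contain $g=\lfloor D/r\rfloor$ disjoint bases.

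Start with $W=\mathrm{Id}$. While the projector onto $WV$ has a diagonal entry above $2/g$, halve the corresponding diagonal entry of $W$. The Cauchy–Binet formula gives

$$\det(B^\top W^2B)\ge(\det W^2)^{1/g}.$$

Each halving multiplies the left side by at most $e^{-1.5/g}$ and the right side by at least $e^{-1.4/g}$. There are therefore at most $10g\ln\det(B^\top B)$ halvings.

All entries of the final projector have size at most $2/g$. Thus $|v|_\infty\le2|v|_1/g$ on $WV$. Define $\zeta_i$ as in Part A. For fixed $v\in WV$ with $|v|_1=1$, Bernstein's inequality gives $\sum_i\zeta_i|v_i|>p\beta/2$, except with probability $e^{-p\beta^2g/C}$.

This unit sphere has a $p\beta/4$-net of size at most $(12/(p\beta))^r$. Outside the stated failure event, $\sum_i\zeta_i|v_i|>0$ for every nonzero $v\in WV$. Moving from the true vector by $W^{-1}v$ increases the $W$-weighted absolute error on the observations by at least this sum. Weighted $\ell_1$ regression therefore returns the true vector. ∎

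We now prove the theorem. Put

$$e=\lceil C\ln(nN)\rceil,\quad g=2(k_0+1)e+1,\quad s=\lceil Ck_0r\ln(nN)/\mu\rceil,\quad\delta=\frac{\beta}{12gs}.$$

From here on, $Q,p,\eta,m_0$ refer to this $\delta$. The new $Q$ is at most a fixed power of the one in the statement. Hence Theorem 1 applies, and every cluster has at least $2m_0$ samples. Four batches remain unused.

*Step 1: Discard inaccurate estimates.* Run Algorithm 2 and round its outputs to $2^{-b}\mathbb Z$. Keep a sample if its estimate disagrees with at most a $\gamma+2\delta$ fraction of its entries in the next batch.

Since the errors are nonzero, a correct entry disagrees with probability $\gamma$. An incorrect entry disagrees with probability at least $1-\gamma$. With high probability, every empirical fraction is within $\delta/2$ of the corresponding rate on the available positions. All recovered samples are then kept, and so is at least half of each cluster. Every kept estimate has at most $3\delta n/\beta=n/(4gs)$ wrong entries.

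*Step 2: Find exact linear relations.* Draw $g$ blocks, each of $s$ independent uniformly random rows. With high probability:

- every kept estimate has at most $e$ errors in these $gs$ positions;
- restriction to any block is injective on every sum of at most $k_0+1$ spaces $U_c$.

The first claim is a binomial tail bound with mean at most $1/4$. For the second, condition 3 shows that each new row reduces a nonzero kernel with probability at least $\mu$. The failure probability is at most $e^{-\mu s/8}$ per block and family, which permits a union bound.

Apply Lemma 3 to the kept estimates restricted to the sampled rows, scaled to integers. For a listed space $W$, let $J_W$ index all these vectors that lie in $W$. Choose a basis among them. It has at most $k_0$ members.

For any $j\in J_W$, some block is error-free for both $j$ and the basis members. The relation expressing estimate $j$ in the basis holds for the true samples on that block. By injectivity, it holds for the entire true samples.

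Consequently, every block that is error-free for the basis is error-free for all of $J_W$. More than half of the blocks have this property, and each of them gives the true row space of the matrix $(x_j)_{j\in J_W}$. A majority vote finds that row space.

*Step 3: Extract pure groups.* Form the orthogonal projector onto this row space, and take the connected components of its support graph. They give the finest partition of $J_W$ into sets with independent spans. This is the block-diagonal principle used in [1] and [2].

The true samples in $J_W$ lie in a sum of at most $k_0$ cluster spaces. By condition 3, they belong to those clusters, whose spaces are independent. Hence every component lies in one cluster. By condition 2, a cluster with more than $r$ members in $J_W$ contributes a single component.

Fix a cluster. By Markov's inequality, with probability at least $1/2$, at least half of its kept estimates are error-free on all sampled rows. These number at least $m_0/2>r(4r)^t$. By Lemma 3, a listed space contains $r_c$ of them, and hence all of them.

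Repeat Steps 2 and 3 independently $C\ln(nN)$ times. With high probability, every component lies in one cluster, and every cluster has a component containing at least a quarter of its samples.

*Step 4: Recover the subspaces.* Retain the components that have at least $m_0/4$ available positions in every row. By Chernoff's bound, with high probability the batches occupy at most an eighth of each cluster in each row. Every cluster then has a retained component.

For a retained component, the row space is known and has dimension at most $r$. By condition 2, its restriction to the available positions of any row is injective, with minimum support at least $m_0/4-r$. Using the next batch, Lemma 4 recovers every row of every retained component. Since $pm_0\ge Q^{142}$, its failure bound permits a union over all of them. We thereby obtain exactly the spaces $U_c$.

*Step 5: Recover and label all samples.* With the next batch, apply the algorithm of Lemma 4 to every sample and every $U_c$. On the available positions, the minimum support is at least $\mu n/2$. With high probability, the correct space returns $x_j$ for every $j$.

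By condition 3, a candidate from any other space differs from $x_j$ in at least $\mu n/2$ available positions. In the last batch, each such position gives $x_j$ an expected advantage of at least $p\beta$ in exact agreements. By Bernstein's inequality, choosing the candidate with the most agreements returns every sample and its label with high probability.

For sufficiently large constants, all the failure probabilities sum to less than $(nN)^{-5}$. ∎
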